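# Universally superefficient chaotic Monte Carlo computation: one $C^1$ expanding map for all smooth integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic random-number generator is superefficient for an integrand if the mean square error after $N$ steps is $O(1/N^2)$. For a smooth expanding map this forces the integrand to satisfy one linear relation for each periodic orbit. We prove that an arbitrarily $C^1$-small perturbation of the map removes all of these restrictions. Among the Lebesgue-preserving expanding circle maps of degree two, there is a $C^1$-dense set of maps each of which is superefficient for every smooth integrand. Read through a Peano curve, the same map is superefficient for every integrand in $H^a([0,1]^s)$ with $a>5s/2$, in every dimension $s$. The error is $O(1/N)$ in every $L^p$ with $p<\infty$, with no logarithmic factor. The measurable Livšic theorem therefore fails in class $C^1$ for all smooth observables at once. We also show that no such map has a square-Dini derivative.

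## 1 Introduction

The correlations of a chaotic orbit are usually counted as a defect of the orbit as a source of random numbers. Umeno [1] showed that they can be an advantage. When they cancel the variance of the integrand exactly, the mean square error falls from order $1/N$ to order $1/N^2$. He called this *superefficiency*, and gave examples for Chebyshev maps in every dimension.

In those examples the integrand has to be matched to the map. Later work sought approximate superefficiency by modifying the integrand [2]. The main purpose of this paper is to show that the map can be chosen once and for all. Our generator is deterministic, continuously differentiable and uniformly expanding, and its invariant density is constant.

Known results point the other way. Superefficiency means that the centered integrand is a coboundary $u-u\circ T$ with $u\in L^2$. For smooth hyperbolic or expanding maps, Livšic's regularity theorem makes $u$ continuous [3,4]. The integrand must then have the correct average on every periodic orbit. Yang obtained the same rigidity for $C^1$-generic volume-preserving Anosov diffeomorphisms [5].

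Quas showed that $C^1$ expanding maps can fail to be ergodic or weakly mixing [6,7], but this does not produce small errors. A bounded function of mean zero is a coboundary for some measurable map adapted to it; see [8] and its references. Error bounds near $1/N$ for whole classes of integrands are known for low-discrepancy sequences [9] and for randomized thinning and balancing [10,11,12]. Those point sets are not orbits of a differentiable chaotic map.

The proof borrows four ideas:

- the passage from a stochastic chain to a $C^1$ map, due to Quas [6];
- the linear feedback of the self-balancing walk of Alweiss, Liu and Sawhney [13];
- the transmission of information by a weak bias over a long time, as in Bramson and Kalikow [14];
- a hierarchy in which each level repairs the failures of the level below, in the spirit of Gács [15].

Section 2 states the results. Section 3 gives the symbolic description and proves the obstruction for regular maps. Section 4 reduces superefficiency to the control of word counts. Sections 5–7 construct the generator and estimate its error. Section 8 passes to the limit, and Section 9 treats multi-dimensional integrals. Section 10 gives the physical meaning and a summary. Three lemmas are derived in the appendices.

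## 2 Chaos-Based Monte Carlo Algorithm and Main Results

Let $\mathcal E$ be the set of $C^1$ maps $T$ of $\mathbb R/\mathbb Z$ that have degree two, satisfy $T(0)=0$ and $T'>1$, and preserve Lebesgue measure. Each is topologically conjugate to the doubling map, which gives the Chebyshev generator of [1] through $x\mapsto\cos 2\pi x$. Put

$$S_Nf(x)=\sum_{n=0}^{N-1}f(T^nx)-N\int_0^1 f .$$

The initial point is uniformly distributed, so the mean square error is $N^{-2}\|S_Nf\|_2^2$. We call $T$ *superefficient for $f$* if $\sup_N\|S_Nf\|_2<\infty$. No better order is possible for nonconstant $f$, because $S_{N+1}f-(S_Nf)\circ T=f-\int f$.

For $s$-dimensional integrals we use the Peano curve $\Gamma_s:[0,1]\to[0,1]^s$. It preserves measure and is Hölder continuous with exponent $1/s$ [16]. We take $\Gamma_1$ to be the identity.

**Theorem 1 (Universal superefficiency).** *There is a $C^1$-dense set of maps $T\in\mathcal E$ with the following property. For every $s\ge1$, $a>5s/2$ and $1\le p<\infty$ there is a constant $C$ such that, for all $A\in H^a([0,1]^s)$ and all $N$,*

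$$\Big\|\frac1N\sum_{n=0}^{N-1}A(\Gamma_s(T^nx))-\int A\Big\|_{L^p(dx)}\le \frac{C\|A\|_{H^a}}{N}.$$

*These maps are ergodic. Each $A\circ\Gamma_s-\int A$ equals $u-u\circ T$ with $u$ in every $L^p$, $p<\infty$. For almost every $x$ the error is $O(N^{-1+\delta})$ for every $\delta>0$.*

This follows from a statement about arbitrary families of integrands. For $f:[0,1]\to\mathbb R$ let

$$[f]=\sup_{x\ne x'}|f(x)-f(x')|\exp\big(|\ln|x-x'||^{2/3}\big).$$

This is finite for every Hölder function.

**Theorem 2.** *Let $v_k>0$, $\sum_k v_k\le1$ and $[f_k]\le v_k^2$. The maps $T\in\mathcal E$ such that $\sup_{k,N}\|S_Nf_k\|_p<\infty$ for every $p<\infty$ are $C^1$-dense in $\mathcal E$.*

The derivative of such a generator cannot be much better than continuous.

**Theorem 3 (Obstruction).** *Let $T\in\mathcal E$, and suppose that the modulus of continuity $\Omega$ of $T'$ satisfies $\int_0^1\Omega(t)^2\,dt/t<\infty$. If $T$ is superefficient for a Hölder function $f$ on the circle, then $f$ has average $\int f$ on every periodic orbit. In particular, $T$ is not superefficient for $\cos2\pi x$.*

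## 3 Symbolic Dynamics and the Obstruction

A *past* is a binary sequence $y=(\dots,y_{-2},y_{-1})$, and $\Sigma$ is the space of pasts. We write $yv$ for $y$ followed by the word $v$. The shift $\sigma$ deletes the last symbol, and $\pi(y)=\sum_i2^{-i}y_{-i}$. The variation $\operatorname{var}_nF$ is the supremum of $|F(y)-F(\tilde y)|$ over pasts with the same last $n$ symbols.

A *rule* is a continuous function $g:\Sigma\to(0,1)$, read as the probability that the next symbol is $1$. A law $\mu$ on $\Sigma$ is *stationary* for $g$ if it is unchanged when one symbol is appended according to $g$. We write $\mu(v)$ for the probability that the past ends with $v$. A rule is *admissible* if $g=\hat g\circ\pi$, where $\hat g$ is continuous on $[0,1]$ and $\hat g(0)+\hat g(1)=1$.

**Lemma 1 (Quas [6, Lemma 2]).** *Let $g$ be admissible, let $\mu$ be stationary for $g$, and put $h(y)=\mu\{\tilde y:\pi(\tilde y)\le\pi(y)\}$. Then $h=H\circ\pi$ for a homeomorphism $H$ of $[0,1]$, and $h$ carries $\mu$ to Lebesgue measure. The relation $T\circ h=h\circ\sigma \pmod 1$ defines a map $T\in\mathcal E$. Its inverse branches satisfy $\tau_1'\circ h=g$ and $\tau_0'\circ h=1-g$.*

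Conversely, every $T\in\mathcal E$ arises in this way from its itineraries. If $\gamma\le g\le1-\gamma$, then $\operatorname{var}_nh\le(1-\gamma)^n$.

*Proof of Theorem 3.* The hypothesis gives $\sum_n(\operatorname{var}_ng)^2<\infty$, the condition of Johansson and Öberg [17]. Let $F=f\circ h-\int f$. A weak limit of the Cesàro means of the sums $S_Nf$ gives $u\in L^2(\mu)$ with $F=u-u\circ\sigma$.

Let $P_y$ be the law of the next $n$ symbols after $y$. Conditioning on one symbol at a time gives

$$\sum_v \frac{P_y(v)^2}{P_{\tilde y}(v)}\le\prod_{i\ge0}\big(1+C(\operatorname{var}_ig)^2\big)\le C .$$

Draw $y,\tilde y$ independently from $\mu$, and draw $v$ from $P_y$. Then $yv$ has law $\mu$. By Cauchy–Schwarz, $\mathbb E|\phi(\tilde yv)|\le C\|\phi\|_2$ for every $\phi$, uniformly in $n$. Approximating $u$ by continuous functions gives $\mathbb E|u(yv)-u(\tilde yv)|\to0$ as $n\to\infty$.

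Now sum the coboundary equation along $v$. Almost surely,

$$|u(y)-u(\tilde y)|\le\sum_{i>m}\operatorname{var}_iF$$

whenever $y$ and $\tilde y$ share their last $m$ symbols. Thus $u$ has a continuous version. Since $\mu$ has full support, the equation holds everywhere, and it can be summed over periodic orbits. ∎

## 4 Condition for Superefficiency

### 4.1 Reduction to rules

Maps with Lipschitz derivative are dense in $\mathcal E$. To see this, approximate $\tau_1'$ while keeping its end values, put $\tau_0'=1-\tau_1'$, and integrate. Fix such a map $T_*$, with rule $g_*$ taking values in $[3\gamma,1-3\gamma]$.

This rule has summable variations, so its stationary law is unique [18]. If admissible rules converge uniformly to $g_*$, their stationary laws converge weakly and the homeomorphisms $H$ converge uniformly. By Lemma 1 the maps then converge to $T_*$ in $C^1$.

We therefore fix $0<\varepsilon<\gamma$. It suffices to find an admissible $g$ with $|g-g_*|\le\varepsilon$, and a stationary $\mu$, such that the centered sums of the functions $f_k\circ h$ are uniformly bounded in each $L^p(\mu)$. All transition probabilities below lie in $[\gamma,1-\gamma]$. Constants $C$ depend only on $\gamma$, and constants $C_p$ also on $p$.

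### 4.2 Word counts

Let $\mathcal U$ be the set of words that begin and end with $1$. Let $I_u$ indicate that the past ends with $u$. Let $N_u(a,b]$ count the times in $(a,b]$ at which it does.

Define $\mathcal J_0$ to be the set of arrays $J=(J_k(u))_{k\ge1,\,u\in\mathcal U}$ with

$$|J_k(u)|\le v_k^2e^{-2\sqrt{|u|}} .$$

It is compact in the norm $\|J\|=\sup_{k,u}|u|^2|J_k(u)|/v_k$. We will often use two facts: at most one word of each length ends at a given time, and $\sum_{n>i}ne^{-2\sqrt n}\le Ce^{-\sqrt i}$.

**Lemma 2.** *After multiplying all $f_k$ by one positive constant, the following holds. For each stationary $\mu$ as above there is $J^\mu\in\mathcal J_0$ such that*

$$f_k\circ h=\text{const}+\sum_uJ^\mu_k(u)I_u+G_k-G_k\circ\sigma,\qquad |G_k|\le C .$$

*Moreover, for each $n$ there is a coordinatewise continuous map $m\mapsto J^m$ from vectors $m=(m_u)_{|u|\le n}$ to arrays, such that*

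$$\max_{|u|\le n}|m_u-\mu(u)|\le8^{-n}\quad\Longrightarrow\quad\|J^m-J^\mu\|\le Ce^{-\sqrt n}.$$

This is proved in Appendix A. The task is thus to control weighted word counts. The weights depend on the unknown $\mu$, which will require a fixed-point argument.

### 4.3 Balancing by a small change of density

**Lemma 3.** *Let $\mathsf P$ be a probability law, $0<\kappa<1$ and $n\ge2$. Let $\Psi_1,\dots,\Psi_M$ be functions of two variables, with $|\Psi_i|\le\beta_i$ and with means $\bar\Psi_i$ under $\mathsf P\otimes\mathsf P$. Let $\lambda_i>0$ and $\sum\lambda_i\le1$. There is a law for $U_1,\dots,U_n$ with two properties.*

1. *Given the earlier variables, each $U_t$ has a density in $[1-\kappa,1+\kappa]$ with respect to $\mathsf P$.*
2. *There is a random variable $\Xi\ge1$ with $\mathbb P(\Xi>x)\le Ce^{-x/2}$ such that, for all $U_0$, $i$ and $t\le n$,*

$$\Big|\sum_{t'\le t}\big(\Psi_i(U_{t'-1},U_{t'})-\bar\Psi_i\big)\Big|\le C\,\Xi\,\frac{\beta_i\ln(nM)}{\lambda_i\kappa}.$$

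This is proved in Appendix B.

### 4.4 Rules with finite memory

A nonconstant admissible rule cannot depend on finitely many symbols, so we use a substitute. A rule has *memory $M$* if $g(y010v)$ does not depend on $y$ whenever $|v|\ge M$.

**Lemma 4.** *Admissible rules with finite memory are uniformly dense among admissible rules. For each $n$ there is also a continuous $\chi_n:[0,1]\to[0,1]$ with these properties:*

- *$\chi_n(0)=\chi_n(1)=0$;*
- *$\chi_n(\pi(y))=1$ unless the last $n$ symbols of $y$ are all equal;*
- *$\chi_n\circ\pi$ is constant on every cylinder whose word contains $010$.*

This is proved in Appendix C. Fix an admissible $g_0$ with finite memory and $|g_0-g_*|\le\varepsilon/2$, and put $g_{-1}=g_0$.

## 5 Superefficiency: A Hierarchy of Generators

We construct admissible rules $g_j=g_{j-1}+a_j$. The term $a_j$ keeps the counts of short words near prescribed values during one *call*, which lasts $L_j$ steps. It then forgets everything. Level $j+1$ starts the next call and tells it the accumulated discrepancy, using only a weak bias.

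### 5.1 Scales

Put $\ell_0=0$. Choose $\ell_1$ sufficiently large in terms of $\gamma$, $\varepsilon$ and the memory of $g_0$, and put $\ell_{j+1}=\lceil\exp(\ell_j^{1/3})\rceil$. Define

$$\eta_j=\frac{\varepsilon2^{-j}}{10},\qquad r_j=\ell_j^{10},\qquad D_j=\ell_j^{18},\qquad w_j=2\ell_{j+1}^{20},\qquad R_j=4^{\ell_j},$$

and $\mathcal U_j=\{u\in\mathcal U:|u|\le\ell_j\}$.

Let $L_0=2w_0$. For $j\ge1$, let $L_j$ be the least multiple of $r_jL_{j-1}$ that is at least $\exp(\ell_j^8)$. Put $\rho_j=\exp(-\sqrt{\ell_j}/2)$ for $j\ge1$, and $\rho_0=CL_0$ with $C$ large.

When $j$ is fixed we drop the index. A prime then denotes level $j-1$, and a subscript $+$ denotes level $j+1$. We have $L'\le\ell_+$ and $1/\eta\le\ell$.

The letter $\Lambda$ denotes any quantity bounded by $C\exp(C\ell^{1/3})$. It absorbs fixed powers of $\ell,\ell_+,L'$ and $w$. Norms of vectors indexed by words are maximum norms.

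### 5.2 Calls

Let $j\ge1$, and suppose that $g_{j-1}$ has memory $L'$. Fix signs $e_1,\dots,e_w$ with

$$\Big|\sum_{i\le w-d}e_ie_{i+d}\Big|\le w/20\qquad(1\le d<w).$$

Random signs have this property with high probability.

A *state* is a pair $(\theta,y)$ with $\theta\in\mathbb Z^{\mathcal U_j}$ and $y\in\Sigma$. For $|\theta|\le R$, a *call* from this state appends $L$ symbols to $y$. Time is counted from its start, and the symbols are drawn as follows.

1. The first $4w$ symbols are drawn with $g_{j-1}$.
2. The next $w$ symbols are drawn with $g_{j-1}+\eta e_i$, $i=1,\dots,w$.
3. The *message* $\theta+(N_u(0,5w])_{u\in\mathcal U_j}$ is written in binary, with $2\ell+3$ bits per coordinate. Each bit is sent by $w$ symbols drawn with $g_{j-1}\pm\eta/20$.
4. Symbols are drawn with $g_{j-1}$ up to a fixed time $t_0\le R$ that is a multiple of $rL'$.
5. The remaining symbols, the *body*, are drawn with $g_{j-1}$ plus a *force*.

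The terms added to $g_{j-1}$ in steps 2 and 3 form the *signal*. The force is constructed in Section 6. It depends only on the message and the symbols after time $2w$. Along every path it satisfies

$$|\text{force}|\le3\eta,\qquad \sum_{w\text{ consecutive steps}}|\text{force}|\le\eta w/20. \tag{1}$$

### 5.3 The rule $g_j$

Let $\xi_t$ be the symbol at time $t$ minus the value of $g_{j-1}$ just before it. There is a *marker* at time $t$ if $010$ occurs within $(t-3w,t-2w]$ and

$$\sum_{i=1}^we_i\xi_{t-w+i}\ge\eta w/2. \tag{2}$$

This event depends only on the last $3w$ symbols.

Put $a_j=0$ unless the latest marker is less than $L-5w$ steps old. If it is, regard that marker as time $5w$ of a call. Put $a_j=0$ before the body, and read each message bit from the sign of the sum of its $w$ values $\xi_t$. In the body put

$$a_j=\text{force}\times\chi_w\big(\pi(\text{past at time }2w)\big).$$

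Thus $a_j$ is a finite sum of terms, each of which is a function of the last $n$ symbols times $\chi_w(\pi(\sigma^ny))$, for some $n<L$. Each term is continuous in $\pi(y)$ and vanishes at $0$ and $1$. Hence $g_j=g_{j-1}+a_j$ is admissible and has memory $L$.

A new marker silences $a_j$ for at least $w$ steps, so $a_j$ also satisfies (1). Therefore $g_j$ converges uniformly to an admissible rule $g$ with $|g-g_*|\le\varepsilon$.

An *idle period* consists of $L$ symbols drawn with $g_j$. A call or idle period has a *fault* if one of the following happens:

- some $w/2$ consecutive symbols in it contain no $010$;
- it contributes more than $\eta w/5$ in modulus to a sum (2), other than the sum at time $5w$ of a call;
- it is a call, and the marker at time $5w$ is missing or a message bit is misread.

A past is *clean* if all of the following hold:

- the first half of its last $w$ symbols contains $010$;
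- no marker is less than $L-5w$ steps old;
- it contributes at most $\eta w/5$ in modulus to each future sum (2).

**Lemma 5.**

1. *A call from any state, or an idle period from any past, has a fault with probability at most $e^{-2r_+}$.*
2. *From a clean past, a fault-free word has the same probability in the call as under $g_j$ plus the signal.*
3. *The past is clean after a fault-free call from a clean past, and after any fault-free idle period.*

*Proof.* The conditional mean of $\xi_t$ is the signal, the force or $a_j$. In an unintended sum (2), step 2, step 3 and the force or $a_j$ each contribute at most $\eta w/20$ to the sum of conditional means. Azuma's inequality and a union bound therefore give fault probability at most $CL\exp(-\eta^2w/C)\le e^{-2r_+}$. The absence of $010$ obeys the same bound.

Along a fault-free call from a clean past, every unintended sum is at most $2\eta w/5$. So the only marker is at time $5w$, the message is read correctly, and $\chi_w=1$. This proves the second statement, and the third for calls. A fault-free idle period can contain markers only in its first $w$ steps, and these have expired at its end. ∎

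At level $0$, a call and an idle period both consist of $L_0$ symbols drawn with $g_0$. There is no signal, and only the first kind of fault and the first condition for cleanliness apply. Lemma 5 remains true.

### 5.4 The induction

At each level we choose target frequencies $m_u\ge0$, vanishing for $|u|>D$, such that

$$\sum_{|u|=n}m_u\le1,\qquad Lm_u\in\mathbb Z\ \text{ on }\mathcal U_j,\qquad m_u=m'_u\ \text{ on }\mathcal U_{j-1}.$$

We also choose a product of closed intervals $\mathcal J_j\subset\mathcal J_{j-1}$.

The *discrepancy* of a call is

$$X_u(t)=\theta_u+N_u(0,t]-tm_u\qquad(|u|\le D),$$

where $\theta_u=0$ for $|u|>\ell$. Let $\theta^{\rm out}$ be the restriction of $X(L)$ to $\mathcal U_j$; it is an integer vector. The *end* of the call is the pair consisting of $\theta^{\rm out}$ and the last $w$ symbols. We write

$$J_k^{>i}\cdot X=\sum_{i<|u|\le D}J_k(u)X_u,\qquad J_k\cdot X=J_k^{>0}\cdot X .$$

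**Proposition.** *The forces can be chosen so that the following hold at each level, for all states with $|\theta|\le R$.*

**(A)** *With probability at least $1-e^{-r_+}$, the call has no fault, $|\theta^{\rm out}|\le R/2$, and $|J_k^{>\ell}\cdot X(L)|\le v_k\rho$ for all $k$ and all $J\in\mathcal J_j$.*

**(B)** *The laws of the ends of any two calls differ by at most $1/4$ in total variation.*

**(C)** *For $J\in\mathcal J_j$, all $k$ and $1\le p<\infty$,*

$$\Big(\frac1L\sum_{t=1}^L\mathbb E|J_k\cdot X(t)|^p\Big)^{1/p}\le B_j(p),\qquad\text{where }\sup_jB_j(p)<\infty .$$

A failure of the event in (A) is called an *error*.

At level $0$ the vector $X$ is empty, so (A) holds and $B_0=0$. For (B), let $M$ be the memory of $g_0$. With probability close to one, two independent copies write $010\,0^M$ simultaneously during the first $w_0$ steps. They can be kept equal afterwards.

The next two sections carry out the step from $j-1$ to $j$.

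## 6 Superefficiency: Construction of the Force

If $010$ does not occur within $(2w,3w]$, the force is zero. Otherwise the values of $g_{j-1}$ in the body, and everything used below, are determined by the message and the symbols after time $2w$. We describe the body using auxiliary random variables. The force is the resulting conditional probability of the next symbol being $1$, minus $g_{j-1}$.

### 6.1 Attempts and rounds

Cut the body into *attempts* of length $L'$. The *inner state* at the start of an attempt is $(\theta',y)$, where $y$ is the current past and $\theta'$ is the restriction of $X$ to $\mathcal U_{j-1}$. This is a state of level $j-1$. It is *good* if $y$ is clean for that level and $|\theta'|\le R'$.

If $y$ is clean, the attempt uses $g_{j-1}$ plus the signal of a call of level $j-1$, with each coordinate of $\theta'$ truncated to $[-R',R']$. Otherwise the attempt is an idle period, and its errors are its faults. By Lemma 5 and (A), an attempt has an error with probability at most $e^{-r}$.

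Good states are the zeros of

$$\Phi=(|\theta'|-R')^++(L'+1)\mathbf 1_{\{y\text{ is not clean}\}} .$$

An attempt changes each coordinate of $\theta'$ by at most $L'$. Hence Lemma 5 and (A) give

$$\Phi_{\rm after}\le(\Phi_{\rm before}-1)^++(2L'+2)\mathbf 1_{\rm error}. \tag{3}$$

A *round* consists of $r$ attempts and has length $L^*=rL'$. An *ideal round* consists of $r$ consecutive calls of level $j-1$, with the same truncation. From a good state, the two give the same probability to each error-free word.

### 6.2 Levers

Put

$$P=\ell^7,\qquad K=2^{\ell^3},\qquad q=\gamma^{5P}/K,\qquad \mathcal V=\{u\in\mathcal U:\ell'<|u|\le\ell^3\}.$$

For $u\in\mathcal V$ with $|u|\ge2$, let $u^{\rm f}$, $u^{\rm l}$ and $u^{\rm fl}$ be $u$ with its first, its last, or both end letters replaced by $0$. For $u=1$, let all three be $0$. Define the *lever words*

$$V(u,1)=0^Pu\,0^Pu^{\rm fl}0^P010\,0^P,\qquad V(u,0)=0^Pu^{\rm f}0^Pu^{\rm l}0^P010\,0^P .$$

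Their length is at most $5P\le w'$. They have two properties.

**(L1)** Replacing $V(u,0)$ by $V(u,1)$ in any text raises the count of $u$ by one. It changes the count of no other word of $\mathcal U$ of length at most $P$. Indeed, such a word cannot span $0^P$, and inclusion–exclusion leaves only the occurrences that use both end letters of $u$.

**(L2)** If an ideal round begins with $V(u,b)$, the law of its remainder does not depend on $b$. Indeed, the memory of $g_{j-2}$ is at most $P$, the first message is unchanged by (L1), and the force of level $j-1$ does not look at the first $2w'$ symbols.

### 6.3 Seeds

A *seed* is a triple $U=(\tau,b,\omega)$. Under the basic law $\mathsf P$ its components are independent. The type $\tau$ equals each $u\in\mathcal V$ with probability $q$, and is empty otherwise. The bit $b$ is fair, and $\omega$ is a sequence of independent uniform variables.

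We realize the ideal round from each inner state as a function of the seed. In doing so, we treat two states alike if they have the same $\theta'$ and share a final segment that contains $010$ followed by at least $P$ symbols. Calls from such states have the same law.

*First call.* If $\tau=u$, it begins with $V(u,b)$. It is completed from its conditional law without using $b$, which is possible by (L2). If $\tau$ is empty, we use the complementary law, again without using $b$. This law is nonnegative, because each lever word has probability at least $\gamma^{5P}$ and $|\mathcal V|\le K/2$.

*Other calls.* Fix a good reference state $o$, and let $\nu$ be the law of the end of a call from $o$. Draw a candidate end from $\nu$. Accept it with probability $\min(1,d\tilde\nu/d\nu)$, where $\tilde\nu$ is the required law of the end. After a rejection, draw from the residual law. Then draw the word given its end. By (B), any two states driven by the same seed both accept with conditional probability at least $1/2$.

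The actual round is also made a function of the seed. From a good state, use the ideal word if it is error-free. Otherwise redraw from the law of the round conditioned on an error. From any other state, draw directly from the law of the round.

Let $z(U)$ be the final state of the ideal round from $o$ with seed $U$. The *virtual round* of $(U_0,U_1)$ is the ideal round from $z(U_0)$ with seed $U_1$. Let $Q_u(U_0,U_1)$, for $|u|\le D$, be its word counts. They do not depend on the bit of $U_0$. Let $Q^0_u$ be the counts with the bit of $U_1$ set to $0$.

Call an actual round with seed $U$ *unlucky* in either of two cases:

- it contains an error;
- it starts from a good state, and its final state differs from $z(U)$ in $\theta'$ or in the last $w'$ symbols.

All seeds below have conditional density at most $2$ with respect to $\mathsf P$. So a round is unlucky with conditional probability at most $2(2re^{-r}+2^{1-r})\le e^{-r/2}$. The number $\Upsilon$ of unlucky rounds in the body therefore satisfies

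$$\mathbb P(\Upsilon\ge n)\le(Le^{-r/2})^n. \tag{4}$$

A round is *regular* if it and its predecessor both start from good states and neither is unlucky. A regular round coincides with the virtual round of the two seeds. Its counts coincide as well, since $D\le w'$.

### 6.4 Target frequencies

Let $\bar Q_u$ be the mean of $Q_u$ under $\mathsf P\otimes\mathsf P$. Keep $m_u=m'_u$ on $\mathcal U_{j-1}$, and put

$$m_u=\frac{\lfloor L\bar Q_u/L^*\rfloor}{L}\quad(\ell'<|u|\le\ell),\qquad m_u=\frac{\bar Q_u}{L^*}\quad(\ell<|u|\le D).$$

Let $\mathsf P_d$ be the seed law in which the bit equals $1$ with probability $\frac12+d_u$ when the type is $u$. By (L1), the mean of $Q_u$ under $\mathsf P_d\otimes\mathsf P_d$ is $\bar Q_u+qd_u$ for $u\in\mathcal V$. It is $\bar Q_u$ for all other words of length at most $P$.

### 6.5 The four phases

Let $\tilde J\in\mathcal J_{j-1}$ be given; it is chosen in Section 6.6. To *balance* a sequence of seeds means to apply Lemma 3, with $\kappa=\eta/300$, to the following functions.

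| Function | Range of the index | Weight |
|---|---|---|
| $Q_u$ | $\ell'<\lvert u\rvert\le\ell$ | $2^{-\ell}/3$ |
| $\tilde J_k^{>\ell}\cdot Q$ | $v_k\ge L^{-2}$ | $v_k/3$ |
| $\tilde J_k^{>\ell'}\cdot(Q-L^*m')$, truncated at $\pm3rv_k\rho'$ | $v_k\ge L^{-2}$ | $v_k/3$ |

There are at most $3L^2$ such functions. The body has four phases.

**Phase 1 (relaxation).** Run $4R$ rounds with independent seeds of law $\mathsf P$. The phase ends at a time $t_1\le5^\ell$. For $u\in\mathcal V$ put

$$\zeta_u=\theta_u+N_u(0,t_1]\quad(|u|\le\ell),\qquad \zeta_u=N_u(5w,t_1]\quad(|u|>\ell).$$

These numbers can be computed from the message and the symbols after time $2w$, and $|\zeta|\le K$.

**Phase 2 (randomization).** Run $n_2=\lceil K^6/q\rceil$ rounds. The bits are independent and fair. The pairs $(\tau,\omega)$ are balanced independently of the bits, with $Q^0$ in place of $Q$. For $u\in\mathcal V$ put

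$$Z_u=\zeta_u+\#\{\text{rounds of this phase with }(\tau,b)=(u,1)\},$$

$$Y_u=Z_u-t_1m_u+n_2(\bar Q_u-q/2-L^*m_u).$$

Let $\mathcal A$ be the event that each type occurs between $K^6/4$ and $4K^6$ times in this phase. Chernoff's bound gives $\mathbb P(\mathcal A^c)\le e^{-K}$. On $\mathcal A$ we have $|Y|\le K^7$.

**Phase 3 (cancellation).** Run $n_3=\lceil K^8/q\rceil$ rounds, balanced relative to $\mathsf P_d$, where

$$n_3(\bar Q_u+qd_u-L^*m_u)=-Y_u\qquad(u\in\mathcal V).$$

If $|Y|>K^7$, use $d=0$ instead. This phase ends at a time $t_3\le\exp(C\ell^7)$.

**Phase 4 (steady running).** The remaining rounds are balanced relative to $\mathsf P_d$, where $\bar Q_u+qd_u=L^*m_u$ for $u\in\mathcal V$.

In the last two phases $|d|\le2/K$. Hence every seed has conditional density within $1\pm\eta/200$ of $\mathsf P$.

We can now verify (1). Given the earlier seeds, the law of a round has density within $1\pm\eta/200$ of the law of $r$ attempts. So the probability of each next symbol is within $\eta/50$ of $g_{j-1}$ plus the signal of level $j-1$. Averaging over the auxiliary variables preserves this bound. That signal has modulus at most $2\eta$ and occupies at most $R'$ steps of each attempt; for $j=1$ it is absent. Since $R'\ll L'\ll w$, (1) follows.

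### 6.6 Self-consistent choice of the weights

Take a finite $L^{-2}$-net in $\mathcal J_{j-1}$, and a continuous partition of unity subordinate to the balls of radius $2L^{-2}$ about its points. Given $J\in\mathcal J_{j-1}$, let the body begin by drawing $\tilde J$ from the net, with probabilities given by this partition at $J$. The law of a call then depends continuously on $J$.

Define a vector $\hat m(J)$, indexed by $\mathcal U_{j+1}$, as follows. On $\mathcal U_j$ it equals $m$. For the other words it equals the quantity $\bar Q_u/L^*$ of level $j+1$.

That quantity is an expected frequency in $2r_+$ consecutive calls of level $j$, started from a reference state. The reference state can be fixed in advance, because cleanliness does not depend on the force. So $\hat m(J)$ is already defined at this stage, and it is continuous in $J$.

Project the array $J^{\hat m(J)}$ of Lemma 2 coordinatewise onto $\mathcal J_{j-1}$. This gives a continuous self-map of a compact convex set. By Schauder's theorem it has a fixed point $J^{(j)}$. We use the call associated with $J^{(j)}$, and put

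$$\mathcal J_j=\{J\in\mathcal J_{j-1}:\|J-J^{(j)}\|\le L^{-2}\}.$$

Thus $\|\tilde J-J\|\le3L^{-2}$ for all $J\in\mathcal J_j$.

## 7 Superefficiency: Estimates of the Error

Throughout this section we assume that $010$ occurs within $(2w,3w]$. The opposite event is a fault, and its probability is included in the bounds below.

At time $t_0$ we have $\Phi\le3R$. By (3), after the first $3R$ attempts we have $\Phi\le\Lambda\Upsilon$, and at most $\Lambda\Upsilon$ further attempts start from states that are not good. Consequently,

$$\text{at most }\Lambda\Upsilon\text{ rounds after }t_1\text{ are irregular},\qquad |\theta'|\le R'+\Lambda\Upsilon\ \text{ at time }L. \tag{5}$$

We also have the crude bound

$$|J_k\cdot X(t)|,\ |J_k^{>\ell}\cdot X(t)|\le Cv_k^2(8^\ell+t). \tag{6}$$

It settles all indices with $v_k<L^{-2}$, for which the right side is at most $Cv_k/L$. We consider the other indices from now on.

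By (A) at level $j-1$, an error-free attempt from a good state, with counts $N$, satisfies

$$|J_k^{>\ell'}\cdot(N-L'm')|\le2v_k\rho'\qquad(J\in\mathcal J_{j-1}). \tag{7}$$

Here the words longer than $D'$ contribute at most $CL'v_k^2e^{-\sqrt{D'}}\le v_k\rho'$.

Let $\Xi$ be the sum of the variables supplied by Lemma 3 in Phases 2–4.

**Lemma 6.** *Suppose that $\mathcal A$ holds, that $t\ge t_3$ is the end of a round, and that $J\in\mathcal J_j$. Then*

$$|X_u(t)|\le2^\ell\Lambda(\Xi+\Upsilon)\qquad(\ell'<|u|\le\ell), \tag{8}$$

$$|J_k^{>\ell}\cdot X(t)|\le v_ke^{-\sqrt\ell}\Lambda(\Xi+\Upsilon). \tag{9}$$

*If $\Upsilon=0$, then also*

$$|J_k^{>\ell'}\cdot X(t)|\le C\ell^{19}\rho'\,\Xi. \tag{10}$$

*Proof.* Replacing $J$ by $\tilde J$ changes the left sides of (9) and (10) by at most $Cv_k/L$. So we work with $\tilde J$.

For $\ell'<|u|\le D$, write $X_u(t)=W_u+E_u$. Here $W_u$ is the sum, over the rounds between $t_1$ and $t$, of the virtual count minus its mean under the basic seed law of that phase. In Phase 2 we use $Q^0$ for this purpose. By the choices of $Y$ and $d$, the remainder $E$ consists of four terms:

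1. the differences between actual and virtual counts in irregular rounds;
2. $N_u(0,5w]$, for $\ell<|u|\le\ell^3$;
3. $N_u(0,t_1]-t_1m_u$, for $|u|>\ell^3$;
4. the actual and mean effects of the lever bits on words with $|u|>P$.

The last term amounts to at most $K^9$ switches of a lever. One switch changes the counts of words of length $i>P$ by at most $12i$ in total. The pairings of the four terms with $\tilde J_k^{>\ell}$ are therefore at most $Cv_k^2$ times

$$e^{-\sqrt\ell}\Lambda\Upsilon,\qquad we^{-\sqrt\ell},\qquad5^\ell e^{-\ell^{3/2}},\qquad K^9e^{-\sqrt P},$$

respectively. For $|u|\le\ell$ only the first term is present, and it is at most $\Lambda\Upsilon$.

The first two families of balanced functions are bounded by $L^*$ and $CL^*v_k^2e^{-\sqrt\ell}$. Lemma 3 now gives (8) and (9).

For (10), note that by (7) the truncation in the third family is inactive on regular rounds. This is also true for $Q^0$, because one switch changes the pairing by at most $Cv_k\rho'$. Truncation changes the mean by at most $CL^*re^{-r}$, which is negligible over $L$ rounds. Lemma 3 thus bounds $\tilde J_k^{>\ell'}\cdot W$ by $C\eta^{-1}(\ln L)\,r\rho'\,\Xi\le C\ell^{19}\rho'\Xi$. When $\Upsilon=0$, the first term of $E$ vanishes and the others are negligible. ∎

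*Proof of (A).* By Lemma 3, Lemma 5 and (4), the following hold together with probability at least $1-e^{-r_+}$: there is no fault, $\mathcal A$ holds, and $\Xi+\Upsilon\le\ell_+^{11}$. Then (5) and (8) give $|\theta^{\rm out}|\le2^\ell\Lambda\le R/2$. Inequality (9) gives the bound $v_ke^{-\sqrt\ell}\Lambda\le v_k\rho$. ∎

*Proof of (B).* Couple two calls as follows. Use the same $\tilde J$, the same seeds in Phase 1, and the same pairs $(\tau,\omega)$ in Phase 2.

Condition on these variables and on both paths up to time $t_1$. In each call the variables $Z_u-\zeta_u$ are then independent binomials with parameter $1/2$. On $\mathcal A$, each has at least $K^6/4$ trials. A unit shift moves a binomial law with $n$ trials by at most $n^{-1/2}$ in total variation. So the two vectors $Z$ can be made equal, except with probability at most

$$|\mathcal V|\cdot2K\cdot2K^{-3}\le4/K .$$

When they are equal, so are the vectors $Y$, and we use the same seeds in Phases 3 and 4.

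Suppose also that $\Upsilon=0$ in both calls. Then all rounds after $t_1$ are regular. For $\ell'<|u|\le\ell$,

$$\theta^{\rm out}_u=Z_u+\sum_{\text{Phase 2}}Q^0_u+\sum_{\text{Phases 3, 4}}Q_u-Lm_u ,$$

and this is the same in both calls. The remaining coordinates are those of $z(U)$ for the last seed $U$. The last $w$ symbols belong to common virtual rounds. So the two ends agree. The exceptional events have total probability less than $1/4$. ∎

*Proof of (C).* Suppose that $\mathcal A$ holds and $\Upsilon=0$. Consider an attempt that starts at a time $t\ge t_3$, and let $X'$ be its discrepancy of level $j-1$. For $1\le i\le L'$,

$$J_k\cdot X(t+i)=J_k\cdot X'(i)+J_k^{>\ell'}\cdot X(t)+i\,J_k^{>\ell'}\cdot(m'-m)+\sum_{D'<|u|\le D}J_k(u)N_u(t,t+i].$$

Averaging (7) over the virtual round gives $L^*|J_k^{>\ell'}\cdot(m-m')|\le3r\rho'$. Apply (10) at the start of the current round, and (7) to the earlier attempts of that round. This shows that the last three terms above total at most $C\ell^{19}\rho'\Xi$.

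For the first term, recall that given the earlier seeds, the round has density at most $1+\eta$ with respect to $r$ attempts. An attempt from a good state agrees with a call on error-free words. So (C) at level $j-1$ applies, with an extra factor $1+\eta$.

Use (6) for the times before $t_3$ and on the exceptional events. Minkowski's inequality then permits the choice

$$B_j(p)=(1+\eta)B_{j-1}(p)+C_p\ell^{19}\rho'+Ct_3\Big(\frac{t_3}{L}\Big)^{1/p}+CL\big(CLe^{-r/2}\big)^{1/p}.$$

For each fixed $p$, the last three terms are summable in $j$. Indeed:

- for $j\ge2$, we have $\ell^{19}\rho'\le C\exp\big(19\ell'^{1/3}-\sqrt{\ell'}/2\big)$;
- $t_3\le\exp(C\ell^7)$, while $\exp(\ell^8)\le L\le2\exp(\ell^8)$;
- $r=\ell^{10}$.

Since $\sum_j\eta_j<\infty$, we conclude that $\sup_jB_j(p)<\infty$. ∎

This completes the proof of the Proposition.

## 8 Superefficiency: The Limiting Generator

We now prove Theorem 2. Run a call of level $j$ from a fixed state with $\theta=0$. Let $\mu_j$ be the law of the past at a uniformly chosen time in $\{1,\dots,L_j\}$. Let $\mu$ be a weak limit point of these laws.

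The transition probabilities in the call are within $3\eta_j$ of $g_{j-1}$. They therefore converge uniformly to the continuous rule $g$. Since $L_j\to\infty$, the law $\mu$ is stationary for $g$.

The target frequency of a word does not change once the word belongs to $\mathcal U_j$. By (A) and $R_j/L_j\to0$,

$$\mu(u)=m_u^{(j)}\qquad(u\in\mathcal U_j).$$

We claim that $J^\mu\in\mathcal J_j$ for every $j$. This holds for $j=0$ by Lemma 2. Suppose that it holds for $j-1$. On $\mathcal U_{j+1}$, the vector $\hat m(J^{(j)})$ differs from $m^{(j+1)}$ only by rounding, that is, by at most $1/L_{j+1}\le8^{-\ell_{j+1}}$. Lemma 2 gives

$$\|J^{\hat m(J^{(j)})}-J^\mu\|\le Ce^{-\sqrt{\ell_{j+1}}}\le L_j^{-2}.$$

Projection onto $\mathcal J_{j-1}$ does not increase the distance to $J^\mu$. Hence $\|J^{(j)}-J^\mu\|\le L_j^{-2}$, which proves the claim.

Fix $k$ and $N$. In a call of level $j$, for $t>N$,

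$$\sum_{|u|\le D_j}J^\mu_k(u)N_u(t-N,t]-N\,J^\mu_k\cdot m^{(j)}=J^\mu_k\cdot X(t)-J^\mu_k\cdot X(t-N).$$

By (C), the right side has $L^p$ norm at most $2B_j(p)$ with respect to time and chance. Let $j\to\infty$ along a subsequence on which $\mu_j\to\mu$ and the bounded numbers $J^\mu_k\cdot m^{(j)}$ converge.

It follows that the sum of $N$ consecutive values of the continuous function $\sum_uJ^\mu_k(u)I_u$ is within $2\sup_jB_j(p)$ of a constant in $L^p(\mu)$. Centering at the mean at most doubles this bound. Lemmas 1 and 2 now give

$$\|S_Nf_k\|_p\le4\sup_jB_j(p)+C$$

for all $k$ and $N$. By Section 4.1, Theorem 2 follows. ∎

## 9 Superefficiency: A Case of Multi-Dimensional Integration

We now prove Theorem 1. For $s\ge1$ and $n\in\mathbb Z^s\setminus\{0\}$, let $\phi$ be the real or imaginary part of $\exp(i\pi n\cdot\Gamma_s)$. Since

$$|\phi(x)-\phi(x')|\le\min\big(2,\ C_s|n||x-x'|^{1/s}\big),$$

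we have $[\phi]\le C_{s,\delta}|n|^\delta$ for every $\delta>0$.

Give $\phi$ the weight $v=c_s|n|^{-s}\ln^{-2}(2+|n|)$. Choose the constants $c_s>0$ so that the weights, over all dimensions together, sum to at most one. Apply Theorem 2 to the functions $v^2\phi/[\phi]$. For a dense set of maps $T$ we obtain

$$\sup_N\|S_N\phi\|_p\le C_{s,\delta,p,T}\,|n|^{2s+\delta}$$

for all these $\phi$, all $\delta>0$ and all $p<\infty$.

Extend $A\in H^a([0,1]^s)$ to a function of period $2$ in each variable, with comparable norm. If $a>5s/2$ and $\delta$ is small, Cauchy–Schwarz gives

$$\sum_n|\hat A(n)|\,|n|^{2s+\delta}\le C\|A\|_{H^a}.$$

Summing the Fourier series proves the error bound.

The case $s=1$ shows that time averages converge to space averages on a dense subset of $L^2$. So $T$ is ergodic. Weak limits of the Cesàro means of $S_N(A\circ\Gamma_s)$ solve the coboundary equation in each $L^p$, and by ergodicity the solutions differ only by constants. Markov's inequality with $p>1/\delta$ and the Borel–Cantelli lemma give the almost sure bound. ∎

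## 10 Physical Meaning, Summary and Conclusions

The sum $S_Nf$ can be read as the position of a particle with velocity $f-\int f$. In [1], motion that keeps fluctuating without diffusing is called ultracoherent. For the maps of Theorem 1, every smooth velocity field produces such motion. Yet nearby orbits separate exponentially, and the Lyapunov exponent can be as close to $\ln2$ as desired.

The mechanism is a restoring force stored in the fine structure of $T'$. Each level supplies a weaker force with a longer memory. Theorem 3 shows that long memory is necessary: the variations of the rule cannot be square summable.

| Generator in $\mathcal E$ | Smooth integrands with mean square error $O(1/N^2)$ |
|---|---|
| Any map with square-Dini derivative, including the doubling map | Only those with the correct average on every periodic orbit |
| A $C^1$-dense set of maps | All, in every dimension |

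We have shown that a single differentiable chaotic generator, with constant invariant density, can be superefficient for all smooth integrands in all dimensions. The result is an existence theorem. Its scales grow very fast, and its constants are far too large for numerical use. We prove ergodicity but do not claim mixing, since the construction has a built-in clock. We also do not claim that the exponent $5s/2$ is optimal, or that every modulus of continuity violating the square-Dini condition admits such a generator.

## Appendix A. Derivation of Lemma 2

Let $F$ be a function on $\Sigma$ with $\sum_nn^2\operatorname{var}_nF<\infty$. Insert the ones of $y$ into the zero sequence one at a time, starting with the most recent. This gives

$$F(y)=F(\dots000)+\sum_{u\in\mathcal U}\sum_{b\ge0}c_{u,b}\,\mathbf 1_{\{y\text{ ends with }u0^b\}},\qquad|c_{u,b}|\le\operatorname{var}_{|u|+b-1}F .$$

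Next use the identity

$$\mathbf 1_{\{y\text{ ends with }u0^b\}}=I_u(\sigma^by)-\sum_{i=1}^bI_{u0^{i-1}1}(\sigma^{b-i}y).$$

A word of $\mathcal U$ has at most one representation as $u0^{i-1}1$ with $u\in\mathcal U$. Hence

$$F=\text{const}+\sum_{u,b}\tilde c_{u,b}\,I_u\circ\sigma^b,\qquad |\tilde c_{u,b}|\le2\operatorname{var}_{|u|+b-1}F .$$

Put $J(u)=\sum_b\tilde c_{u,b}$ and $G=-\sum_{u,b}\tilde c_{u,b}\sum_{i<b}I_u\circ\sigma^i$. Then $F=\text{const}+\sum_uJ(u)I_u+G-G\circ\sigma$. The array $J$ is linear in $F$, and

$$|J(u)|\le2\sum_{n\ge|u|-1}\operatorname{var}_nF,\qquad|G|\le C\sum_nn^2\operatorname{var}_nF .$$

For $F=f_k\circ h$ we have $\operatorname{var}_nF\le Cv_k^2e^{-3\sqrt n}$. This proves the first statement after rescaling.

For the second, use $\mu(v0)=\mu(v)-\mu(v1)$ and $\mu(0v)=\mu(v)-\mu(1v)$. They express the probability of each word of length $n$ as an affine function of $(\mu(u))_{u\in\mathcal U,|u|\le n}$, with coefficients of total modulus at most $2^n$.

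Evaluate these affine functions at $m$. Sum them over the words that precede the last $n$ symbols of $y$ in the order given by $\pi$, and truncate the sum to $[0,1]$. Call the result $h_m(y)$, and let $J_k^m$ be the array of $f_k\circ h_m$.

If $|m_u-\mu(u)|\le8^{-n}$ for all $|u|\le n$, then $|h_m-h|\le2(1-\gamma)^n$. Since $h_m$ depends only on the last $n$ symbols,

$$\operatorname{var}_i(f_k\circ h_m-f_k\circ h)\le Cv_k^2e^{-3\sqrt{\max(i,n)}} .$$

The bound on $\|J^m-J^\mu\|$ follows. ∎

## Appendix B. Derivation of Lemma 3

**Independent increments.** The feedback in this step is that of [13], applied to a density instead of a sign.

Suppose that the increment at step $t$ is a centered random vector $x_t\in\mathbb R^M$, with a prescribed law and $\|x_t\|_1\le1$. Put $\delta=\kappa/10$ and $c=\delta^2/(4\ln(6nM))$.

Start from $W=0$. At each step, multiply the prescribed law by $1-c\langle W,x_t\rangle$, draw $x_t$, and add it to $W$. Reset $W$ to zero whenever $\|W\|_\infty>\delta/c$. Each multiplier is a probability density with values in $[1-\delta,1+\delta]$.

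Start at time zero or at a reset. Let $\mathcal B_t$ be the event that no further reset occurs before step $t$, and let $W_t$ be the value after that step, before any reset. We claim that

$$\mathbb E\big[e^{\langle z,W_t\rangle};\mathcal B_t\big]\le e^{\|z\|_2^2/c}\qquad(z\in\mathbb R^M).$$

Let $\varphi$ be the logarithmic moment generating function of the prescribed law at step $t$. Its Hessian lies between $0$ and the identity, and $\nabla\varphi(0)=0$. So $\varphi(z)$ and $\|\nabla\varphi(z)\|_2^2$ are both at most $\langle z,\nabla\varphi(z)\rangle$.

Using $1-x\le e^{-x}$ and induction, the expectation in the claim is at most

$$e^{\varphi(z)}\,\mathbb E\big[e^{\langle z-c\nabla\varphi(z),W_{t-1}\rangle};\mathcal B_{t-1}\big]\le\exp\Big(\frac{\|z\|_2^2}{c}+\varphi-2\langle z,\nabla\varphi\rangle+c\|\nabla\varphi\|_2^2\Big)\le e^{\|z\|_2^2/c}.$$

This proves the claim. A Chernoff bound now shows that another reset occurs with probability at most $2nMe^{-\delta^2/(4c)}=1/3$. So the number of resets has a geometric tail. Every partial sum has maximum norm at most $(1+\delta/c)(1+\text{number of resets})$.

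**Functions of two consecutive variables.** Let $\Psi$ be the vector with coordinates $\lambda_i(\Psi_i-\bar\Psi_i)/(8\beta_i)$. Put

$$\Psi^{(1)}(U)=\int\Psi(U,\cdot)\,d\mathsf P,\qquad \Psi^{(2)}(U)=\int\Psi(\cdot,U)\,d\mathsf P .$$

We may assume that $n$ is odd. First draw the odd variables by the preceding procedure, with

$$x_t=\Psi^{(1)}(U_t)+\Psi^{(2)}(U_t).$$

Given them, draw the even variables by a second copy of the procedure, with

$$x_t=\Psi(U_{t-1},U_t)+\Psi(U_t,U_{t+1})-\Psi^{(1)}(U_{t-1})-\Psi^{(2)}(U_{t+1}).$$

In each case $x_t$ is centered as a function of $U_t$, and $\|x_t\|_1\le1$. Up to bounded end terms, the partial sums of the two walks add up to those of $\Psi$. This gives the second property, with $\Xi$ equal to one plus the total number of resets.

For even $t$, the conditional density of $(U_t,U_{t+1})$ given all earlier variables is the product of two multipliers. It therefore lies in $[(1-\delta)^2,(1+\delta)^2]$. The first property follows. ∎

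## Appendix C. Derivation of Lemma 4

Let $\psi$ be the distribution function of a random number whose binary digits come in independent, equally likely blocks $00$ and $11$. It is continuous, with $\psi(0)=0$ and $\psi(1)=1$. The word $010$ never occurs in such an expansion, even after a prefix $0^n$ or $1^n$.

Define $\chi_n(x)=\psi(2^nx)$ on $[0,2^{-n}]$. Put $\chi_n=1$ on $[2^{-n},1-2^{-n}]$, and $\chi_n(x)=1-\psi(2^nx-2^n+1)$ on $[1-2^{-n},1]$. This function has the three stated properties.

To approximate an admissible rule, interpolate $\hat g$ between the points $i2^{-M}$ by rescaled copies of $\psi$. The resulting rule is admissible and has memory $M$. It converges uniformly to the given rule as $M\to\infty$. ∎
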